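\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{dfn}{Definition}
\newtheorem{asm}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem*{ex}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mL}{\mathrm{L}}
\newcommand{\op}{\mathrm{p}}
\newcommand{\st}{\mathrm{s.t.}}
\newcommand{\sg}{\operatorname{sg}}

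\title{Universality of Lasserre's hierarchy:\\ what the general case can and cannot compute}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lasserre's moment-SOS hierarchy converges on every generalized moment problem (GMP) that has compact supports, bounded mass and a unique solution. This leaves two questions open: whether the convergence has a rate, and how to restore it when the solution is not unique. We answer both by proving that the hierarchy is a universal model of computation. Given any algorithm that lists linear inequalities on the moments of a probability measure, we construct a GMP, specified by finitely many rational numbers, that projects exactly onto the set they define. Its relaxation of order $T^{O(1)}$ enforces, within $2^{-T}$, every inequality listed in the first $T$ steps. For pointwise inequalities, this GMP is that of a finite horizon polynomial optimal control problem. It follows that hierarchies can approach a given number exactly as fast as algorithms can bound it, up to a polynomial change of order. Some control problem with a unique solution has a hierarchy that is slower than every computable rate. For another one, which lacks only uniqueness, no algorithm, even a randomized one, produces pseudo-moments that converge to an optimal solution. Compactness and bounded mass are likewise indispensable for any method.

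\begin{center}
\textbf{Keywords}
\end{center}
Generalized moment problem; Lasserre hierarchy; optimal control; convergence rates; computability; analog computation.
\end{abstract}

\section{Introduction} \label{sec:intro}

Let:
\begin{itemize}
\item $\bK_i\subset\R^{n_i}$, $1\le i\le N$, be basic closed semialgebraic sets,
\item $c_i$ and $\varphi_{\alpha,i}$ be polynomials on $\R^{n_i}$, and $r_\alpha\in\R$, for $\alpha$ in a countable set $\mathbb{A}$,
\end{itemize}
and consider the generalized moment problem (GMP) of \cite{lasserre,tacchi}:
\begin{equation} \label{opt:gmp}
\begin{aligned}
\op^\star := \sup \ & \sum_{i=1}^N \int c_i \, d\mu_i \\
\st \ & \mu_i \in \cM(\bK_i)_+ && 1\le i\le N,\\
& \sum_{i=1}^N \int \varphi_{\alpha,i} \, d\mu_i = r_\alpha && \alpha\in\mathbb{A}.
\end{aligned}
\end{equation}
Here $\cM(\bK)_+$ is the cone of finite nonnegative Borel measures on $\bK$. An arbitrary infinite list of constraints can hide any pathology. In applications the list is generated by a few linear equations between measures, and this is the class that we study.

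\begin{dfn}[Finite presentation]
Problem \eqref{opt:gmp} is \emph{finitely presented} if its constraints consist of finitely many scalar equations and finitely many families of the form
\begin{equation} \label{eq:family}
\sum_{l=1}^{l_0} \int q_l \cdot (\partial^{\beta_l} v)\circ f_l \; d\mu_{i_l} = 0 \qquad \text{for every monomial } v,
\end{equation}
with polynomials $q_l$ and polynomial maps $f_l$, and if all the data have rational coefficients.
\end{dfn}

\begin{ex}[Usual applications]
Liouville equations, in continuous or discrete time, and marginal constraints are of the form \eqref{eq:family}. The Lebesgue measure on $[0,1]^n$ is the only probability measure with $\int \partial_i v\,d\mu=\int (v|_{x_i=1}-v|_{x_i=0})\,d\mu$ for all $i$ and $v$, so it is available too. Hence, for rational data in a box, the GMPs for optimal control \cite{trelat}, volumes \cite{volume}, regions of attraction \cite{roa} and reachable sets \cite{reachable} are finitely presented.
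\end{ex}

The moment hierarchy approximates \eqref{opt:gmp} by semidefinite programs with nonincreasing values $\op^d\ge\op^\star$. In 2020, Tacchi \cite{tacchi} established its convergence for general feasible GMPs under the following three assumptions.

\begin{asm}[Ball constraints] \label{asm:ball}
For some integer $R\ge1$, the inequality $R^2-\sum_j x_j^2\ge0$ is part of the description of every $\bK_i$. (In \cite{tacchi} the variables are rescaled so that $R=1$.)
\end{asm}

\begin{asm}[Bounded mass] \label{asm:bound}
For some integer $C_0$, all masses are at most $C_0$ at every feasible point of every relaxation.
\end{asm}

\begin{asm}[Uniqueness] \label{asm:unique}
Problem \eqref{opt:gmp} has exactly one optimal solution.
\end{asm}

The first two give $\op^d\to\op^\star$ \cite[Corollary 8]{tacchi}. With the third, optimal pseudo-moments converge entrywise to the moments of the solution \cite[Theorem 4]{tacchi}.

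The proof is a compactness argument and gives no rate. Rates are known under further hypotheses. For polynomial optimization the worst-case error is of order $(\log d)^4/d^2$ \cite{optimal}. Regularity of dual solutions gives rates for optimal control, exit location and volume problems \cite{khj,stl}. Gamertsfelder and Mourrain \cite{gm} obtain a polynomial rate for general GMPs whose dual optimum is attained. These results do not tell whether the three assumptions alone imply a rate, however slow, for finitely presented problems.

A second question is raised in \cite[Section 4]{tacchi}: how should the problem or its relaxations be modified so that pseudo-moments converge without Assumption \ref{asm:unique}? An example is treated there by hand, and trace penalization is mentioned as a heuristic.

The purpose of this paper is to answer both questions. Our main result, Theorem \ref{thm:main}, says that the hierarchies of finitely presented GMPs reproduce the bounds of any algorithm, with polynomial overhead. Its consequences are the following.
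\begin{itemize}
\item A number is approached at a given speed by some hierarchy, solved in finite precision, if and only if some algorithm bounds it from above at that speed, up to a polynomial (Theorem \ref{thm:speed}).
\item Under all three assumptions there is no computable rate, already for one finite horizon polynomial control problem (Theorem \ref{thm:slow}).
\item Without Assumption \ref{asm:unique} no modification works in general. There is one such control problem for which no algorithm converges to an optimal solution (Theorem \ref{thm:noselect}).
\item Without Assumption \ref{asm:ball} or without Assumption \ref{asm:bound}, it can happen that no algorithm even converges to the optimal value (Corollary \ref{cor:mass}).
\end{itemize}

\section{Notations and statement of the theorem} \label{sec:statement}

A vector $z=(z_\beta)_{|\beta|\le 2d}$ of pseudo-moments is identified with its Riesz functional $\mL:\sum f_\beta x^\beta\mapsto\sum f_\beta z_\beta$. The localizing matrix of a polynomial $g$ is the matrix, in the monomial basis, of the quadratic form $q\mapsto \mL(gq^2)$ on $\deg q\le d-\lceil \deg g/2\rceil$. The description of each $\bK_i$ contains the inequality $1\ge0$, and an equation counts as two inequalities.

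\begin{dfn}[Exact and finite precision relaxations]
The relaxation of order $d$ replaces each $\mu_i$ by a functional $\mL_{\mu_i}$ on polynomials of degree at most $2d$. It requires the localizing matrices of the polynomials describing $\bK_i$ to be positive semidefinite. It keeps the linear constraints whose integrands and test monomial have degree at most $2d$. Its value is $\op^d$.

Under Assumptions \ref{asm:ball} and \ref{asm:bound}, a tuple of functionals is \emph{nearly feasible} at order $d$ if these linear constraints hold within $2^{-d}$, these matrices are $\succeq-2^{-d}\,\mathrm{I}$, and all pseudo-moments are at most $C_0R^{2d}+1$ in absolute value. The largest cost of a nearly feasible tuple is $\tilde\op^d$.
\end{dfn}

Feasible tuples are nearly feasible by \cite[Lemma 5]{tacchi}, so $\op^\star\le\op^d\le\tilde\op^d$. We write $\bY=[-1,1]^n$, and $\cP(\bS)$ for the set of probability measures on a compact set $\bS$.

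\begin{dfn}[Printer]
A \emph{printer} is a Turing machine without input that prints a finite or infinite list of polynomials $h\in\Z[y_1,\dots,y_n]$, with coefficients in binary and exponents in unary. It defines the sets
\begin{align*}
\bS &:= \{y\in\bY : h(y)\ge0 \text{ for every printed } h\},\\
\cC &:= \Big\{\nu\in\cP(\bY) : \int h\,d\nu\ge0 \text{ for every printed } h\Big\}.
\end{align*}
\end{dfn}

Any procedure that generates valid rational inequalities on moments, such as a cutting plane method or a discretization with certified errors, gives a printer. We will realize $\bS$ and $\cC$ by control problems on the time interval $\tau\in[0,1]$. Write $s=1-\tau$ for the remaining time. Given an integer $a\ge2$, a map $F\in\Q[s,y,x]^m$, a point $x^0\in\Q^m$ and a cost $c\in\Q[y]$, consider
\begin{equation} \label{opt:ocp}
\begin{aligned}
\sup \ & c(y) \\
\st \ & \dot y=0,\quad \dot x=u,\quad y(0)\in\bY,\quad x(0)=x^0,\\
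& x,u\in[-1,1]^m,\quad s^a u=F(s,y,x),\quad x_1\ge0.
\end{aligned}
\end{equation}
Let $\bK$ be the set of $(s,y,x,u)\in[0,1]\times[-1,1]^{n+2m}$ with $s^au=F(s,y,x)$ and $x_1\ge0$. The standard GMP of \eqref{opt:ocp} has an initial measure $\nu$, an occupation measure $\mu$ and a terminal measure $\omega$ \cite{trelat,roa}:
\begin{equation} \label{opt:P} \tag{P}
\begin{aligned}
\sup \ & \int c\,d\nu \\
\st \ & \nu\in\cM(\bY)_+,\quad \mu\in\cM(\bK)_+,\quad \omega\in\cM([-1,1]^{n+m})_+,\quad \int 1\,d\nu=1,\\
& \int v(0,y,x)\,d\omega-\int v(1,y,x^0)\,d\nu=\int (u\cdot\nabla_x v-\partial_s v)\,d\mu \qquad v\in\R[s,y,x].
\end{aligned}
\end{equation}
The \emph{averaged problem} $(\overline{\mathrm P})$ imposes $x_1\ge0$ only in expectation at each time. This inequality is removed from $\bK$, and a measure $\rho\in\cM([0,1])_+$ is added, subject to
\begin{equation} \label{eq:avg}
\int v(s)\,x_1\,d\mu=\int v\,d\rho \qquad v\in\R[s].
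\end{equation}
Boxes are described by the polynomials $s(1-s)$, $1-y_i^2$, $1-x_i^2$ and $1-u_i^2$, which we call \emph{box generators}, and by a redundant ball constraint. Both problems are finitely presented.

\begin{thm}[Universality of the Lasserre hierarchy] \label{thm:main}
For every printer there are data $m,a,F,x^0$, with $m$, $a$ and $\deg F$ bounded in terms of $n$ only, and a constant $C$, such that the following holds.
\begin{itemize}
\item[\rm(a)] Problems \eqref{opt:P} and $(\overline{\mathrm P})$ satisfy Assumptions \ref{asm:ball} and \ref{asm:bound}.
\item[\rm(b)] The map that sends a feasible tuple of measures to $\nu$ is a bijection onto $\cP(\bS)$ for \eqref{opt:P}, and onto $\cC$ for $(\overline{\mathrm P})$.
\item[\rm(c)] If $h$ is printed within $T\ge2$ steps and $d\ge T^C$, then every nearly feasible tuple of order $d$, for either problem, satisfies
$$\mL_\nu(h)\ge-2^{-T}.$$
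\end{itemize}
\end{thm}

\begin{rem}[Contribution w.r.t.\ analog computation]
The encoding of machines by piecewise affine maps goes back to \cite{moore,siegelmann}, and the two-phase clock used below to Branicky \cite{branicky}. Polynomial differential equations simulate Turing machines \cite{gcb}, even with polynomial overhead \cite{bgp}. The compression of an infinite computation into bounded time appears in \cite{ruohonen}. Proposition \ref{prop:ode} is a variant of these constructions, which we prove because we need some additional properties.

The main new point is that \emph{pseudo-moments} of polynomial order are already forced to follow the computation. The usual route to rates \cite{khj,stl} gives additive errors $d^{-\theta}$, and with it accuracy $2^{-T}$ would cost an exponential order. Proposition \ref{prop:rigid} instead carries out Gronwall's argument inside the truncated quadratic module, with exponentially small errors.

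Undecidability has also been shown for the truncated moment problem on the lattice $\Z^n$ \cite{lattice}. That result concerns an unbounded discrete support and rests on Diophantine equations.
\end{rem}

\section{Proof of Theorem \ref{thm:main}} \label{sec:proof}

The printer is fixed. The letter $C$ denotes positive constants that depend only on it and may change from line to line. For vectors, $|\cdot|$ is the maximum norm. For polynomials, $\|\cdot\|$ is the supremum norm on the box where $s\in[0,1]$ and all other variables lie in $[-1,1]$.

We start from a machine with finitely many states, numbered by integers, and two stacks over the alphabet $\{0,1,2\}$. At each step it reads the triple $\iota$ formed by its state and the two top letters. According to $\iota$, it changes state, and it pushes on, pops or leaves alone each stack. The bottom letters are never popped. Such machines simulate Turing machines with polynomial overhead.

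We attach three real registers $X_4,X_5,X_6$, which the machine writes but never reads. According to $\iota$, each step performs at most one of the assignments
$$X_4\leftarrow\pm1,\quad X_4\leftarrow X_4/2,\quad X_4\leftarrow y_iX_4,\quad X_5\leftarrow X_5+X_4,\quad (X_4,X_5)\leftarrow(0,0),$$
where $y\in\bY$ is a parameter. At the same time it performs either $X_6\leftarrow X_5$ or, by default, $X_6\leftarrow0$.

The machine starts with zero registers and with the code of the printer on a stack. It works in rounds $T=1,2,\dots$. The first step of round $T$ clears the three registers. The machine then runs the printer from scratch for $T$ steps. For each printed $h$, the polynomial $2^{-T}h$ is a sum of at most $T$ terms $\pm2^{-j}y^\beta$, one per nonzero binary digit, with $j,|\beta|\le T$ and $\sum2^{-j}\le1$. The machine clears $X_5$, forms these terms in $X_4$, adds them up in $X_5$, and copies the result to $X_6$ for one step. The registers thus stay in $[-1,1]$.

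The transition table depends only on $n$. If the steps are numbered from $0$, there is an integer $b\ge1$, depending only on $n$, such that
\begin{equation} \label{eq:round}
T\le j+1\le CT^b \qquad \text{for every step $j$ of round $T$.}
\end{equation}

Let $X_1$ be the state, and let $X_2,X_3$ encode the stacks, where the stack $c_1\dots c_l$ with top letter $c_1$ has the code $\sum_i c_i10^{1-i}$. Pushing $c_0$ acts on the code as $r\mapsto c_0+r/10$, and popping acts as $r\mapsto10(r-c_1)$. Let $X^k\in\R^6$ be the configuration before step $k$, and $\iota_k$ the triple read at that step. Then
$$X^{k+1}=\Phi_{\iota_k}(y,X^k), \qquad |(X^k_1,X^k_2,X^k_3)-\iota_k|\le 2/9,$$
where each $\Phi_\iota$ is a polynomial map with rational coefficients that is affine in $X$. The sequence $(\iota_k)$ does not depend on $y$. For a large integer $\Lambda$, put
$$\lambda(t)=\Lambda(1+t)^b,\qquad t_k=2\pi k,\qquad \lambda_k=\lambda(t_k),\qquad \delta_k=e^{-\lambda_k/10}.$$

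\begin{lem}[Stability of the machine] \label{lem:stable}
Let $\Lambda$ be large enough and $y\in\bY$. If $\tilde X^0=X^0$ and $|\tilde X^{j+1}-\Phi_{\iota_j}(y,\tilde X^j)|\le\delta_j$ for all $j<k$, then
$$|\tilde X^k-X^k|\le 1/18 \qquad\text{and}\qquad |\tilde X_6^k-X_6^k|\le e^{-10(k+1)}.$$
\end{lem}

\begin{proof}
Let $k\ge1$. The first component of $\Phi_\iota$ is constant, so the error on the state is at most $\delta_{k-1}$.

Let $l_j$ be the height of one of the stacks before step $j$, so that $1\le l_j\le l_0+j$. Step $j$ multiplies the error on its code by $10^{l_j-l_{j+1}}$ and adds at most $\delta_j$. The final error is therefore at most
$$\sum_{j<k}10^{l_{j+1}-l_k}\delta_j\le\sum_{j\ge0}10^{l_0+j}\delta_j,$$
which is below $1/18$ for large $\Lambda$.

Let $T$ be the round of step $k-1$. By \eqref{eq:round}, every step $j$ of this round has $\lambda_j\ge\Lambda T^b\ge\Lambda k/C$, hence $\delta_j\le e^{-30k}$ for large $\Lambda$. The round began by clearing the registers, at most $k$ steps ago. So the errors on $X_4$, $X_5$ and $X_6$ are at most $k$, $2k^2$ and $3k^2$ times $e^{-30k}$. Finally $3k^2e^{-30k}\le e^{-10(k+1)}$.
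\end{proof}

\begin{prop}[Analytic simulation] \label{prop:ode}
There are $P\in\Q[t,y,w]^m$ and $w^0\in\Q^m$, with $m$ and $\deg P$ bounded in terms of $n$, such that the solution of
$$\partial_t w=P(t,y,w),\qquad w(0,y)=w^0$$
exists and is bounded on $[0,\infty)\times\bY$, and has the following properties.
\begin{itemize}
\item[\rm(i)] For each $t\ge0$ there is a nonnegative linear combination $G_t$ of printed polynomials such that $0\le w_1(t,\cdot)-G_t\le2e^{-t}$ on $\bY$.
\item[\rm(ii)] If $h$ is printed within $T$ steps, there is an integer $k\in[T,CT^b]$ such that $G_t=2^{-T}h$ for all $t\in[t_k,t_k+\pi]$.
\item[\rm(iii)] For $t_*\ge2$, the map $w$ extends holomorphically to the complex $t_*^{-C}$-neighbourhood of $[0,t_*]\times\bY$, where it is bounded by $\exp(t_*^C)$.
\end{itemize}
\end{prop}

\begin{proof}
Write $\sg(r)=1/(1+\kappa e^{-r})$, where each occurrence has its own constant $\kappa\in[1/2,2]$, to be chosen later. Then $\sg(r)\le2e^r$ and $1-\sg(r)\le2e^{-r}$ for all $r$, and $\sg(r)\ge1/3$ for $r\ge0$. Define
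$$\theta_\pm=\sg\big(\lambda(t)(\pm\sin t-\tfrac12)\big),\qquad \psi_\iota=\prod_{i=1}^3\sg\Big(\lambda(t)\big(\tfrac14-(X_i-\iota(i))^2\big)\Big),$$
where $\iota(i)$ is the $i$-th entry of $\iota$. Consider the system
\begin{equation} \label{eq:ode}
\dot Z=\lambda\theta_+\Big(\sum_\iota\psi_\iota\,\Phi_\iota(y,X)-Z\Big),\qquad \dot X=\lambda\theta_-(Z-X),\qquad X(0)=Z(0)=X^0.
\end{equation}
Its right-hand side grows at most linearly in $(X,Z)$, so the solution is global.

\emph{Step 1: the solution follows the machine.}
Let $B_0=1+\sup_{k,y}|X^k|$. Let $B_1\ge B_0$ bound $\sum_\iota|\Phi_\iota(y,X)|$ for $y\in\bY$ and $|X|\le B_0$. As long as $|X|\le B_0$, the vector $Z$ is driven towards a point of the cube $|Z|\le B_1$, so it stays in that cube. The estimates below are made under this condition. They give $|X|\le B_0-1/2$, so the condition never fails. The constants in $O(\cdot)$ do not depend on $k$, $y$, $\Lambda$ or the numbers $\kappa$.

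We show by induction that the points $\tilde X^k=X(t_k)$ satisfy the hypothesis of Lemma \ref{lem:stable}. Assume this up to index $k$, and put $W=\Phi_{\iota_k}(y,\tilde X^k)$. The lemma applies to $\tilde X^k$, and also to $W$ in the role of $\tilde X^{k+1}$.

On $[t_k,t_k+\pi]$ we have $\theta_-\le2e^{-\lambda/2}$, so $X=\tilde X^k+O(e^{-\lambda_k/8})$. For large $\Lambda$, the triple $(X_1,X_2,X_3)$ is then within $2/9+1/18+1/18=1/3$ of $\iota_k$. Thus the three arguments in $\psi_{\iota_k}$ are at least $\lambda/8$, while every other $\psi_\iota$ has an argument at most $-\lambda/8$. Consequently
$$\sum_\iota\psi_\iota\,\Phi_\iota(y,X)=W+O(e^{-\lambda_k/8}).$$
Since $\theta_+\ge1/3$ on a subinterval of length $2\pi/3$, the integral of $\lambda\theta_+$ is at least $\lambda_k/2$. Variation of constants gives $Z(t_k+\pi)=W+O(e^{-\lambda_k/8})$.

On $[t_k+\pi,t_{k+1}]$ we have $\theta_+\le2e^{-\lambda/2}$, so this estimate for $Z$ persists. Put $\vartheta(t)=1$ on $[t_k,t_k+\pi]$ and $\vartheta(t)=\exp(-\int_{t_k+\pi}^t\lambda\theta_-)$ afterwards. Variation of constants for $X$ gives
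\begin{equation} \label{eq:segment}
X(t)=\vartheta(t)\tilde X^k+(1-\vartheta(t))W+O(e^{-\lambda_k/8}),\qquad t\in[t_k,t_{k+1}].
\end{equation}
Moreover $\vartheta(t_{k+1})\le e^{-\lambda_k/2}$. For large $\Lambda$, both the error in \eqref{eq:segment} and $|\tilde X^{k+1}-W|$ are at most $\delta_k$. This completes the induction. We now fix $\Lambda\ge100$ accordingly.

The function $\vartheta$ does not depend on $y$. Hence $G_t:=\vartheta(t)X_6^k+(1-\vartheta(t))X_6^{k+1}$, for $t\in[t_k,t_{k+1})$, is a nonnegative combination of printed polynomials. By \eqref{eq:segment} and Lemma \ref{lem:stable},
$$|X_6(t)-G_t(y)|\le e^{-10(k+1)}+\delta_k\le e^{-t}.$$
So $w_1:=X_6+e^{-t}$ satisfies (i), and (ii) follows from \eqref{eq:round}.

\emph{Step 2: polynomial form.}
Let $w$ consist of $w_1$, $e^{-t}$, $\sin t$, $\cos t$, $X_1,\dots,X_5$, $Z$, and all the occurrences of $\sg$ in \eqref{eq:ode}. These functions are bounded. Since $\sg'=\sg\cdot(1-\sg)$ for every $\kappa$, their derivatives are polynomials in $(t,y,w)$ with rational coefficients. We choose each $\kappa$ so that the corresponding occurrence of $\sg$ is rational at $t=0$. Then $w^0$ is rational and independent of $y$.

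\emph{Step 3: holomorphic extension.}
Set aside the six components $w_1,X_4,X_5,Z_4,Z_5,Z_6$. The other components solve a closed polynomial system that does not involve $y$, and they are bounded for $t\ge0$. By Cauchy's existence theorem they extend, with a uniform bound, to the disc of radius $t_*^{-C}$ around each point of $[0,t_*]$. The six components solve an inhomogeneous linear system whose coefficients are polynomial in $t$, $y$ and the other components. So they extend to the same discs and to all complex $y$ with $|y|\le2$, and Gronwall's lemma bounds them by $\exp(t_*^C)$.
\end{proof}

We can now define the data of Theorem \ref{thm:main}, through the change of time $s=1/(1+t)$. Let $a'=\deg P+2$ and
$$\xi(s,y)=\epsilon_0\,s^{a'}\,w(1/s-1,y)\quad\text{for } s\in(0,1],\qquad \xi(0,y)=0.$$
The rational number $\epsilon_0>0$ is taken so small that $|\xi|\le1/2$ and $|\partial_s\xi|\le1/2$ on $(0,1]\times\bY$. Put $a=a'\deg P$, $x^0=\epsilon_0w^0$ and
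$$F(s,y,x)=s^a\Big(\epsilon_0s^{a'-2}P\big(1/s-1,\,y,\,x/(\epsilon_0s^{a'})\big)-a'x/s\Big).$$
This is a polynomial map with rational coefficients, and
\begin{equation} \label{eq:xi}
F(s,y,\xi)+s^a\partial_s\xi=0,\qquad \xi(1,y)=x^0.
\end{equation}
For $\nu\in\cP(\bY)$ we have
\begin{equation} \label{eq:equiv}
\int\xi_1(s,y)\,d\nu(y)\ge0\ \text{ for all } s\in[0,1] \quad\Longleftrightarrow\quad \nu\in\cC.
\end{equation}
Indeed, the implication from right to left follows from (i). Conversely, (i) and (ii) give $\int h\,d\nu\ge-2^{T+1}e^{-2\pi T}$ for each printed $h$ and all large $T$. For Dirac measures, \eqref{eq:equiv} says that $\xi_1(\cdot,y)\ge0$ if and only if $y\in\bS$.

The next task is to replace $\xi$ by a polynomial. We use a classical cutoff. For $0\le s'<s''\le1$ and $A\ge1$, there is a polynomial $\phi:[0,1]\to[0,1]$ such that
\begin{equation} \label{eq:cutoff}
\deg\phi\le\frac{3A}{(s''-s')^2},\qquad \phi\le e^{-A}\text{ on }[0,s'],\qquad \phi\ge1-e^{-A}\text{ on }[s'',1].
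\end{equation}
It is a Bernstein polynomial of the unit step at $(s'+s'')/2$, and the bounds are Hoeffding's inequality.

\begin{lem}[Polynomial trajectories] \label{lem:approx}
Let $0<\sigma\le1/4$ and $M\ge1/\sigma$. There is $\Xi\in\R[s,y]^m$, of degree at most $M^C$, such that $|\Xi|\le1$ on $[0,1]\times\bY$ and
$$|\Xi-\xi|+|\partial_s\Xi-\partial_s\xi|\le\sigma^M\quad\text{on }[\sigma,1]\times\bY.$$
\end{lem}

\begin{proof}
By (iii), $\xi$ is holomorphic and bounded by $\exp(M^C)$ on the complex $M^{-C}$-neighbourhood of the box $[\sigma/2,1]\times\bY$. Bernstein's ellipse estimate, applied in each variable, bounds its Chebyshev coefficient of index $\beta$ on this box by $\exp(M^C-|\beta|M^{-C})$. Together with Markov's inequality, this shows that a truncation $\Xi^0$ of degree $D\le M^C$ approximates $\xi$ and $\partial_s\xi$ on this box within $\sigma^M/4$ each. In particular $|\Xi^0|\le1$ there. By Chebyshev's extrapolation inequality, $|\Xi^0|\le4^{D}$ on $[0,\sigma/2]\times\bY$.

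Let $\Xi=\phi\,\Xi^0$, where $\phi$ is given by \eqref{eq:cutoff} with $s'=\sigma/2$ and $s''=\sigma$. On $[\sigma,1]$, Markov's inequality for $1-\phi$ gives $|\phi'|\le3(\deg\phi)^2e^{-A}$. All the claims follow when $A$ is a sufficiently large fixed power of $M$.
\end{proof}

We turn to pseudo-moments. The next lemma extends \cite[Lemma 5]{tacchi} from monomials to bounded polynomials, with a constant that does not depend on their degree. A statement of this kind also follows from \cite{baldi}. We give a short proof, whose first step is the Chebyshev certificate used in \cite{gkv}.

\begin{lem}[Boundedness of pseudo-moments] \label{lem:bound}
Let $\mL$ be a linear functional on polynomials in $r$ variables. Assume that $\mL(gq^2)\ge0$ whenever $g$ is $1$ or a box generator and $\deg(gq^2)\le2\ell$. If $D\ge1$, $\deg f\le D$ and $2D^2+\deg q\le\ell$, then
$$|\mL(fq^2)|\le2\cdot3^r\,\|f\|\;\mL(q^2).$$
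\end{lem}

\begin{proof}
We may assume that the box is $[-1,1]^r$ and $\|f\|=1$. Let $\mathsf T_\beta=\prod_i\mathsf T_{\beta_i}(x_i)$ be a product of Chebyshev polynomials. The polynomial $1-\mathsf T_{\beta_i}(x_i)^2$ is $1-x_i^2$ times a square, and
$$2(1\pm\mathsf T_\beta)=(1\pm\mathsf T_\beta)^2+\sum_i\big(1-\mathsf T_{\beta_i}(x_i)^2\big)\prod_{j<i}\mathsf T_{\beta_j}(x_j)^2 .$$
Hence $|\mL(\mathsf T_\beta q^2)|\le\mL(q^2)$ for $|\beta|\le2D^2$. The polynomial $f^{2D}$ has at most $(2D^2+1)^r$ Chebyshev coefficients, each of modulus at most $2^r$. Therefore
$$\mL(f^{2D}q^2)\le(4D^2+2)^r\,\mL(q^2)\le3^{2Dr}\,\mL(q^2).$$
The univariate polynomials $1+\zeta^{2D}\pm\zeta$ are nonnegative, so they are sums of squares. Substitute $\zeta=3^{-r}f$, multiply by $q^2$ and apply $\mL$.
\end{proof}

To treat exact and nearly feasible tuples together, we call a tuple of functionals \emph{$(\ell,\eta)$-admissible} if it has the two properties below.
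\begin{itemize}
\item The functionals $\mL_\nu$, $\mL_\mu$ and, for $(\overline{\mathrm P})$, $\mL_\rho$ satisfy the hypothesis of Lemma \ref{lem:bound}. For \eqref{opt:P}, the functional $\mL_\mu$ also satisfies it with $g=x_1$.
\item Every linear constraint, tested with a polynomial $v$ of degree at most $2\ell$, holds within $\eta\|v\|$. This includes $\mL_\nu(1)=1$ and the equations $\mL_\mu\big((s^au_i-F_i)v\big)=0$.
\end{itemize}
If $\eta\le1$, then $\mL_\nu(1)\le2$, and the test function $v=s$ gives $\mL_\mu(1)\le3$. We will use the Markov--Luk\'acs theorem: a polynomial $U\ge0$ on $[0,1]$ is a sum of squares plus $s(1-s)$ times a sum of squares, with both terms of degree at most $\deg U+1$. Thus $\mL_\mu(UE)\ge0$ for every sum of squares $E$, provided the degrees allow it.

\begin{prop}[Rigidity of pseudo-moments] \label{prop:rigid}
There is a constant $C_1\ge1$ with the following property. Let $0<\sigma\le1/4$, let $M\ge C_1\sigma^{1-a}$ be an even integer, and let $\Xi$ be given by Lemma \ref{lem:approx}. Put
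$$E=\sum_{i=1}^m\big(x_i-\Xi_i(s,y)\big)^2.$$
Then every $(\ell,\sigma^M)$-admissible tuple with $\ell\ge M^C$ satisfies
$$\mL_\mu(s^ME)\le M^C\sigma^M.$$
\end{prop}

\begin{proof}
All polynomials below have degree at most $M^C$, so the degree conditions hold once $\ell$ is a large enough power of $M$. Let $e=x-\Xi$ and $\Delta=F(s,y,\Xi)+s^a\partial_s\Xi$. Fix a polynomial matrix $B$ with
$$F(s,y,x)-F(s,y,x')=B(s,y,x,x')(x-x'),$$
and substitute $x'=\Xi$ in it. Since $|\Xi|\le1$, its entries have norm at most $C$, independently of $\sigma$ and $M$. We have
$$s^a(u+\partial_s\Xi)=\big(s^au-F(s,y,x)\big)+Be+\Delta.$$
Test the Liouville equation with $v=s^{M+a}E$, which vanishes at $s=0$. Test the $i$-th equation $s^au_i=F_i$ with $2s^Me_i$. These test polynomials have norm at most $C$, so
\begin{equation} \label{eq:energy}
(M+a)\,\mL_\mu(s^{M+a-1}E)\le\mL_\nu\big(E(1,y,x^0)\big)+2\mL_\mu(s^Me\cdot Be)+2\mL_\mu(s^Me\cdot\Delta)+C\sigma^M.
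\end{equation}

We bound the three terms on the right. By \eqref{eq:xi} and Lemmas \ref{lem:approx} and \ref{lem:bound}, the first is at most $C\sigma^{2M}$.

For the second, write $4e_ie_j=(e_i+e_j)^2-(e_i-e_j)^2$ and apply Lemma \ref{lem:bound} with $f=B_{ij}$ and $q=s^{M/2}(e_i\pm e_j)$. This bounds the term by $C\,\mL_\mu(s^ME)$.

The third is at most $\mL_\mu(s^ME)+\mL_\mu(s^M\Delta\cdot\Delta)$, because $s^M(e-\Delta)\cdot(e-\Delta)$ is a sum of squares. For $s\ge\sigma$ we have $|\Delta|\le C\sigma^M$, by \eqref{eq:xi} and Lemma \ref{lem:approx}. For $s\le\sigma$ we have $s^M\le\sigma^M$, and $|\Delta|\le M^C$ by Markov's inequality. So Lemma \ref{lem:bound} gives $\mL_\mu(s^M\Delta\cdot\Delta)\le M^C\sigma^M$.

Hence there is a constant $C_1\ge1$, independent of $\sigma$ and $M$, for which \eqref{eq:energy} becomes
\begin{equation} \label{eq:gronwall}
\mL_\mu\Big(\big((M+a)s^{a-1}-C_1+1\big)s^ME\Big)\le M^C\sigma^M.
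\end{equation}
If $M\sigma^{a-1}\ge C_1$, the polynomial
$$U(s)=\big((M+a)s^{a-1}-C_1\big)s^M+C_1\sigma^M$$
is nonnegative on $[0,\sigma]$ and on $[\sigma,1]$. Thus $\mL_\mu(UE)\ge0$. This means that $\mL_\mu(s^ME)$ is at most the left-hand side of \eqref{eq:gronwall} plus $C_1\sigma^M\mL_\mu(E)$. Finally $\mL_\mu(E)\le C$ by Lemma \ref{lem:bound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) The ball constraints are part of the construction. In every relaxation, the test functions $v=1$ and $v=s$ give $\mL_\omega(1)=\mL_\mu(1)=\mL_\nu(1)=1$. For $(\overline{\mathrm P})$ we also have $\mL_\rho(1)=\mL_\mu(x_1)\le1$.

(b) Given $\nu\in\cP(\bY)$, let $\mu$ be the image of $ds\otimes\nu$ under $(s,y)\mapsto(s,y,\xi,-\partial_s\xi)$. Let $\omega$ be the image of $\nu$ under $y\mapsto(y,0)$, and let $\rho=(\int\xi_1\,d\nu)\,ds$. These measures satisfy the linear constraints. By \eqref{eq:xi} and \eqref{eq:equiv}, they are feasible for $(\overline{\mathrm P})$ exactly when $\nu\in\cC$, and for \eqref{opt:P} exactly when $\nu\in\cP(\bS)$.

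It remains to see that every feasible tuple has this form. Test functions $v(s,y)$ that vanish at $s=0$ show that the $(s,y)$-marginal of $\mu$ is $ds\otimes\nu$. The tuple is $(\ell,0)$-admissible for every $\ell$, so Proposition \ref{prop:rigid} gives
$$\int_{\{s\ge2\sigma\}}E\,d\mu\le M^C2^{-M}.$$
Let $M\to\infty$ and then $\sigma\to0$. We get $x=\xi(s,y)$ $\mu$-almost everywhere, and then $u=-\partial_s\xi$ by \eqref{eq:xi}. So $\mu$ is determined by $\nu$, and the linear constraints determine $\omega$ and $\rho$.

(c) A polynomial printed within $T$ steps is also printed within any larger number of steps. So we may assume that $T$ exceeds a constant, at the price of increasing $C$.

Let $k$ be given by Proposition \ref{prop:ode}(ii), and let $J$ be the image of $[t_k,t_k+\pi]$ under $t\mapsto1/(1+t)$. Write $2\sigma$ for the left endpoint of $J$. Both $\sigma$ and the length of $J$ are at least $T^{-C}$. Let $M=2T^{C_2}$, with a fixed integer $C_2\ge2$ so large that $M\ge C_1\sigma^{1-a}$. Let $\ell$ be a fixed power of $M$ that is large enough for Proposition \ref{prop:rigid} and for the degree conditions below.

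\emph{Step 1: reduction to an admissible tuple.}
Take a nearly feasible tuple of order $d$. Add to each functional $2^{-d/2}$ times integration over the cube where all its variables lie in $[1/4,3/4]$. On this cube, $1$, $x_1$ and the box generators are at least $3/16$. If $\deg q\le\ell$, the integral of $q^2$ over the cube is at least $C^{-\ell}$ times the sum of the squared coefficients of $q$. So for $d\ge C\ell$ the added term outweighs the tolerance $2^{-d}$, and the positivity conditions hold exactly.

On test monomials of degree at most $2\ell$, the linear constraints now hold within $C\ell\,2^{-d/2}$. For the equations $s^au_i=F_i$, this is because the original residuals are entries of a symmetric matrix lying between $-2^{-d}\,\mathrm I$ and $2^{-d}\,\mathrm I$. The absolute values of the coefficients of a polynomial $v$ of degree at most $2\ell$ sum to at most $C^\ell\|v\|$. Hence the modified tuple is $(\ell,\sigma^M)$-admissible for all $d\ge T^C$. The modification changes $\mL_\nu(h)$ by at most $2^{T-d/2}\le2^{-T-1}$. It therefore suffices to prove $\mL_\nu(h)\ge-2^{-T-1}$ for admissible tuples.

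\emph{Step 2: localization in time.}
Multiplying two cutoffs \eqref{eq:cutoff}, one of them reversed, we get a polynomial $\chi:[0,1]\to[0,1]$ of degree at most $M^C$, with $\chi\le2^{-M}$ outside $J$ and $\chi\ge1/2$ on the middle third of $J$. On $[0,1]$ it satisfies $\chi^2\le(s/2\sigma)^M+2^{-M}$. By the Markov--Luk\'acs theorem and Proposition \ref{prop:rigid},
$$\mL_\mu(\chi^2E)\le M^C2^{-M}.$$
The Cauchy--Schwarz inequality then gives $|\mL_\mu(\chi^2(x_1-\Xi_1))|\le M^C2^{-M/2}$. On the other hand $\mL_\mu(\chi^2x_1)\ge-\sigma^M$, by positivity for \eqref{opt:P} and by \eqref{eq:avg} for $(\overline{\mathrm P})$. Thus $\mL_\mu(\chi^2\Xi_1)\ge-M^C2^{-M/2}$. Testing the Liouville equation with $v(s,y)=\int_0^s\chi(s')^2\,\Xi_1(s',y)\,ds'$, we obtain
$$\mL_\nu(V)\ge-M^C2^{-M/2},\qquad\text{where } V(y)=\int_0^1\chi(s)^2\,\Xi_1(s,y)\,ds.$$

\emph{Step 3: reading off $h$.}
Let $\Gamma=\epsilon_0\int_J\chi^2s^{a'}ds$, so that $\Gamma\ge T^{-C}$. On $J$ we have $t\ge2\pi T$. Proposition \ref{prop:ode} and Lemma \ref{lem:approx} therefore give
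$$\|V-\Gamma\,2^{-T}h\|\le2\Gamma e^{-2\pi T}+C\,2^{-M}.$$
Applying Lemma \ref{lem:bound} to $\mL_\nu$ and this difference, we conclude that
$$\mL_\nu(h)\ge-C\,2^Te^{-2\pi T}-2^TM^C2^{-M/2}.$$
Since $M\ge2T^2$, the right-hand side is at least $-2^{-T-1}$ for large $T$.
\end{proof}

\begin{rem}[Removing the path constraints]
Consider the polynomial system
$$\dot s=-1,\qquad \dot y=0,\qquad \dot x=u,\qquad \dot\zeta=\sum_i(s^au_i-F_i)^2+(x_1-u_0^2)^2,$$
with controls $(u_0,u)\in[-1,1]^{m+1}$ and no other constraint. For $y\in\bY$, it can be steered from $(1,y,x^0,0)$ to $(0,y,0,0)$ if and only if $y\in\bS$. This follows from \eqref{eq:xi}, \eqref{eq:equiv} and uniqueness of solutions for $s>0$. So the optimal values and optimal sets obtained below also occur in control problems with endpoint constraints only.
\end{rem}

\section{Discussing the convergence rate} \label{sec:rate}

We first note that Theorem \ref{thm:main}(b) has a converse. Together they form an analogue, for moment problems, of Higman's embedding theorem for groups \cite{higman}.

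\begin{cor}[Expressive power of the GMP] \label{cor:higman}
A nonempty set $\cC\subset\cP(\bY)$ is the projection on one component of the feasible set of a finitely presented GMP satisfying Assumptions \ref{asm:ball} and \ref{asm:bound} if and only if it is defined by a printer.
\end{cor}

\begin{proof}
One direction is Theorem \ref{thm:main}. Conversely, such a projection is convex and weak-$\ast$ compact. Run through all pairs $(h,d)$ with $h\in\Z[y]$ and $\deg h\le 2d$. Print $h$ if the functional of that component is positive on $h$ at every feasible point of order $d$, which is decidable by Tarski's theorem. By convergence of the values \cite[Corollary 8]{tacchi}, the printed polynomials are exactly those with $\min_{\nu\in\cC}\int h\,d\nu>0$. By the Hahn--Banach and Weierstrass theorems, they define $\cC$.
\end{proof}

Part (c) also has a converse, which is the reason for introducing $\tilde\op^d$.

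\begin{thm}[Hierarchies and algorithms have the same speeds] \label{thm:speed}
Let $p\in[-1,1]$. Let $\varepsilon:[1,\infty)\to(0,\infty)$ be nonincreasing, with $\varepsilon(T)\to0$ and $\varepsilon(T)\ge2^{-T}$. The following are equivalent.
\begin{itemize}
\item[\rm(1)] Some algorithm computes, in time polynomial in $T$, a rational $p_T\ge p$ with $p_T-p=O(\varepsilon(T))$.
\item[\rm(2)] Some finitely presented GMP satisfying Assumptions \ref{asm:ball} and \ref{asm:bound} has $\op^\star=p$ and $\tilde\op^d-p=O(\varepsilon(d^\gamma))$ for some $\gamma>0$.
\item[\rm(3)] Statement {\rm(2)} holds for a control problem \eqref{opt:P} that also satisfies Assumption \ref{asm:unique}.
\end{itemize}
\end{thm}

\begin{proof}
$(1)\Rightarrow(3)$. Take $n=1$ and $c(y)=y$. For $j=1,2,\dots$, print $p_j-y$ multiplied by the denominator of $p_j$. Then $\bS=[-1,p]$. By Theorem \ref{thm:main}(b), we have $\op^\star=p$, and the only optimal solution is the one where $\nu$ is the Dirac measure at $p$. For $j\ge2$, the $j$-th polynomial is printed within $j^C$ steps. So part (c) gives $\tilde\op^d\le p_j+O(2^{-j})$ for $d\ge j^{C'}$. Take $j=\lfloor d^{1/C'}\rfloor$.

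The implication $(3)\Rightarrow(2)$ is trivial.

$(2)\Rightarrow(1)$. The constraints of order $d$ can be written down in time polynomial in $d$. The nearly feasible set is convex and has a polynomial time separation oracle. It lies in a ball of radius $2^{d^{O(1)}}$. It contains a ball of radius $2^{-d^{O(1)}}$, centred at the moments of a feasible solution. Hence the ellipsoid method \cite{gls} computes a rational in $[\tilde\op^d,\tilde\op^d+2^{-d}]$ in time polynomial in $d$. We may assume $\gamma\le1$, and we take $d=\lceil T^{1/\gamma}\rceil$.
\end{proof}

With $\varepsilon(T)=2^{-T}$, the numbers reached with an error $O(2^{-d^\gamma})$ are exactly those that are computable in polynomial time. At the other extreme, the convergence theorem of \cite{tacchi} has no effective version.

\begin{thm}[No computable rate] \label{thm:slow}
There is a control problem \eqref{opt:P} satisfying Assumptions \ref{asm:ball}, \ref{asm:bound} and \ref{asm:unique} with the following property. For every computable sequence of positive rationals $\varepsilon_d$ decreasing to $0$,
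$$\op^d-\op^\star>\varepsilon_d\qquad\text{for all large } d.$$
\end{thm}

\begin{proof}
Let $\Omega\in(0,1)$ be Chaitin's halting probability \cite{chaitin}. It is the limit of a computable increasing sequence of rationals $\Omega_j$, and its first $k$ binary digits have prefix-free Kolmogorov complexity at least $k-O(1)$. Take $c(y)=y$ and print positive integer multiples of the polynomials $1-\Omega_j-y$. As above, the three assumptions hold and $\op^\star=1-\Omega$.

For large $k$, let $d(k)$ be the largest $d$ with $\varepsilon_d>2^{-k-1}$. By Tarski's theorem, the algebraic number $\op^{d(k)}$ can be computed from $k$. Suppose that $\op^d-\op^\star\le\varepsilon_d$, and define $k$ by $2^{-k-1}<\varepsilon_d\le2^{-k}$. Then $d\le d(k)$, so $0\le\op^{d(k)}-\op^\star\le2^{-k}$. The first $k$ digits of $\Omega$ are thus determined by $k$ and $O(1)$ further bits, so their complexity is $O(\log k)$. This is possible for only finitely many $k$, hence for only finitely many $d$.
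\end{proof}

\section{Discussing Assumptions \ref{asm:ball}, \ref{asm:bound} and \ref{asm:unique}} \label{sec:assumptions}

Write $\emptyset'$ for the halting problem. We use three standard facts from computability theory \cite{soare}.
\begin{itemize}
\item[(F1)] A set of integers, or a real number, is the limit of a computable sequence if and only if it is computable with oracle $\emptyset'$ (the limit lemma).
\item[(F2)] If a set $I$ of positive integers is enumerable with oracle $\emptyset'$, there is a computable array $n_{i,j}\in\N$, nondecreasing in $j$, such that $i\in I$ if and only if $\sup_jn_{i,j}<\infty$.
\item[(F3)] There are disjoint sets $I_0,I_1$ of positive integers, enumerable with oracle $\emptyset'$, such that no set computable with oracle $\emptyset'$ contains $I_1$ and avoids $I_0$.
\end{itemize}

We begin with uniqueness. Feasible sets are described by printers, but optimal sets can be strictly more complicated.

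\begin{prop}[Optimal sets] \label{prop:optimal}
Let $U_1,U_2,\dots$ be a computable list of all bounded open intervals with rational endpoints. Let $I$ be enumerable with oracle $\emptyset'$, and suppose that $\bA=[-1,1]\setminus\bigcup_{i\in I}U_i$ is nonempty. Then there is a control problem \eqref{opt:P}, with $n=2$ and $c=y_2$, whose optimal initial measures $\nu$ form the set $\cP(\bA\times\{\op^\star\})$.
\end{prop}

\begin{proof}
With the array of (F2), put $\alpha_{i,j}=2^{-i-n_{i,j}}$. As $j\to\infty$, this decreases to a limit $\alpha_i$, which is positive exactly when $i\in I$. Let $\phi_i(r)=\min\{1,\operatorname{dist}(r,\R\setminus U_i)\}$ and
$$f=\sum_{i\ge1}\alpha_i(1-\phi_i),\qquad f_j=2^{-j}+\sum_{i\le j}\alpha_{i,j}(1-\phi_i).$$
Then $0\le f\le1$, $f_j\ge f$ and $f_j\to f$. The maximum of $f$ on $[-1,1]$ is $\sum_i\alpha_i$, and it is attained exactly on $\bA$.

Each $f_j$ is an explicit piecewise affine function with rational data. So we can compute a polynomial $g_j$ with rational coefficients such that $f_j\le g_j\le f_j+1/j$ on $[-1,1]$. Print a positive integer multiple of $g_j(y_1)-y_2$ for each $j$. Then $\bS=\{y\in\bY:y_2\le f(y_1)\}$, and Theorem \ref{thm:main}(b) concludes the proof.
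\end{proof}

By (F1), one can take $\bA=\{r\}$ for any $r\in[-1,1]$ that is the limit of a computable sequence of rationals. So, under the three assumptions, the pseudo-moments $\mL_\nu(y_1)$ can converge to any point of $[-1,1]$ to which some algorithm converges. Without uniqueness, the optimal set can avoid all such limits.

\begin{dfn}[Method]
A \emph{method} is a Turing machine that may toss fair coins and prints a list of finitely supported rational vectors $z^1,z^2,\dots$, indexed by monomials. It \emph{succeeds} on \eqref{opt:P} if the list is infinite and converges entrywise to the moments of an optimal initial measure $\nu$.
\end{dfn}

A method may be designed for one single problem, and it need not provide any error estimate. After rounding, the definition covers every computable choice of penalties, additional constraints, solvers, tie-breaking rules and subsequences of orders.

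\begin{thm}[No method converges without uniqueness] \label{thm:noselect}
There is a feasible control problem \eqref{opt:P}, satisfying Assumptions \ref{asm:ball} and \ref{asm:bound}, on which every method succeeds with probability zero.
\end{thm}

\begin{proof}
Write the points of the Cantor set as $r=\sum_{i\ge1}2\epsilon_i(r)3^{-i}$, with $\epsilon_i(r)\in\{0,1\}$. With $I_0,I_1$ from (F3), let $\bA$ be the set of those points for which $\epsilon_i=0$ for all $i\in I_0$ and $\epsilon_i=1$ for all $i\in I_1$. This set is nonempty. Its complement is a union of open rational intervals that can be enumerated with oracle $\emptyset'$. Take the problem given by Proposition \ref{prop:optimal}.

For each $i$, compute a polynomial $q_i$ with rational coefficients such that $|q_i-\epsilon_i|\le1/10$ on the Cantor set. Every optimal $\nu$ satisfies
\begin{equation} \label{eq:bits}
\int q_i(y_1)\,d\nu\le\tfrac1{10}\ \text{ for } i\in I_0,\qquad \int q_i(y_1)\,d\nu\ge\tfrac9{10}\ \text{ for } i\in I_1.
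\end{equation}

Suppose that a method succeeds with positive probability. Success is a Borel event. By Lebesgue's density theorem, we can fix finitely many coin tosses so that its probability becomes at least $9/10$.

Let $\mL_j$ be the Riesz functional of the last vector printed within $j$ steps, or zero if there is none. Let $m_{i,j}$ be the expectation of $\mL_j(q_i)$ truncated to $[0,1]$. It is an average over at most $2^j$ coin sequences, hence a rational number computable from $(i,j)$. On the event of success, $\mL_j(q_i)$ converges as $j\to\infty$. Dominated convergence therefore gives
$$\limsup_j m_{i,j}-\liminf_j m_{i,j}\le1/10\qquad\text{for every } i.$$
With \eqref{eq:bits}, it also gives $\limsup_jm_{i,j}\le1/5$ for $i\in I_0$ and $\liminf_jm_{i,j}\ge4/5$ for $i\in I_1$.

For each $i$ we maintain a guess, initially $0$. At stage $j$ we set it to $1$ if $m_{i,j}>2/3$, set it to $0$ if $m_{i,j}<1/3$, and otherwise keep it. Each guess changes only finitely often. By (F1), the set of $i$ whose final guess is $1$ is computable with oracle $\emptyset'$. This set contains $I_1$ and avoids $I_0$, which contradicts (F3).
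\end{proof}

Every entrywise limit of optimal pseudo-moments represents an optimal solution \cite[proof of Theorem 7]{tacchi}. So on this problem the values $\op^d$ converge, while every computable choice of optimal pseudo-moments diverges, and does so along every computable subsequence.

\begin{rem}[Related phenomena]
Specker \cite{specker} constructed a computable function with no computable maximizer. Such a function still has a maximizer that is the limit of a computable sequence, so it does not obstruct convergence. Theorem \ref{thm:noselect} lies one level higher. The use of separating sets and of a majority vote follows Jockusch and Soare \cite{js}. Chazottes and Hochman \cite{ch} used embedded computations to make one particular selection rule, the zero temperature limit of Gibbs states, diverge.
\end{rem}

\begin{rem}[When a selection does exist]
Under Assumptions \ref{asm:ball} and \ref{asm:bound}, suppose that one can compute rationals $l_d\le\op^\star$ that tend to $\op^\star$. This is the case whenever a computable rate is known. Then the classical minimum norm selection works. Minimize $\sum_{i,\beta}(2R)^{-2|\beta|}z_{i,\beta}^2$ over the feasible points of order $d$ whose cost is at least $l_d$. Every limit point represents an optimal solution, and it has least norm among them by Fatou's lemma. By strict convexity there is only one limit point. So the obstruction in Theorem \ref{thm:noselect} can occur only together with a noncomputable optimal value.
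\end{rem}

The two remaining assumptions are needed already for the optimal value.

\begin{cor}[Bounded mass and compactness are indispensable] \label{cor:mass}
There are two finitely presented GMPs whose common optimal value lies in $[0,1]$ and is not the limit of any computable sequence of rationals. The first satisfies Assumption \ref{asm:ball}, and the second satisfies Assumption \ref{asm:bound}.
\end{cor}

\begin{proof}
By (F3), the set $I_0$ is not computable with oracle $\emptyset'$. Hence neither is $p=\sum_{i\in I_0}4^{-i}$, and by (F1) this number is not the limit of a computable sequence. Apply (F2) to $I_0$, and put
$$p_{k,j}=\sum_{i\le k,\ n_{i,j}\le k}4^{-i},\qquad p_k=\min_jp_{k,j}.$$
The sequence $p_k$ is nondecreasing and tends to $p$.

Let $\bS$ be the square $[-1,1]^2$ minus the open sets $\{|y_1|>1/k,\ y_2>p_{k,j}\}$, for all $k,j$. Their union is the union of a computable list of open discs with rational data. So $\bS$ is defined by a printer of quadratic polynomials. Every $y\in\bS$ with $y_1\ne0$ has $y_2\le p$, and $(1/k,p_k)\in\bS$ for all $k$. Thus
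$$\sup\{y_2 : y\in\bS,\ y_1\ne0\}=p.$$

Take the corresponding problem \eqref{opt:P} with $c=y_2$, and add one measure $\nu'$. In the first GMP, $\nu'$ is supported on $\bY$ and satisfies $y_1^2\,\nu'=\nu$. In the second, $\nu'$ is supported on $\{(y,y_3)\in\bY\times\R:y_1y_3=1\}$ and has $y$-marginal $\nu$. Either constraint forces $\nu(\{y_1=0\})=0$, and allows $\nu$ to be the Dirac measure at any $y\in\bS$ with $y_1\ne0$. Both optimal values are therefore $p$.
\end{proof}

\section{Conclusion}

Under the standard compactness assumptions, finitely presented moment problems describe exactly the convex sets of probability measures that an algorithm can approximate from outside, and their hierarchies keep pace with that algorithm up to a polynomial. This shows that the general convergence theorem of \cite{tacchi} cannot be made effective, and that none of its three assumptions can simply be dropped, whatever numerical method replaces the hierarchy. Any general theorem on rates, or on computable selection, must therefore use additional structure, such as the dual regularity of \cite{stl} or the dual attainment of \cite{gm}.

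The problems built here have many states and degenerate at the final time, and we have not tried to reduce the exponent in Theorem \ref{thm:main}. They are not meant for numerical use. It remains open in which dimension these phenomena first appear, and whether they occur in the moment formulations of classical partial differential equations.

\end{document}
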